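# Exponential Amplification of Capacity Fluctuations in Congestion Control Games with Asynchronous Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Alpcan–Başar congestion control game when users update at time-varying speeds and link capacities fluctuate slightly. Neither perturbation alone moves the flow rates far from the Nash equilibrium. We show that together they can amplify a disturbance exponentially in the number of users. Consider logarithmic utilities and M/M/1 prices on a line of $n$ links, with routes of at most three hops and suitable parameters independent of $n$. An adversarial on-off update schedule turns a fluctuation of size $O(1.61^{-n})$ in one capacity into the complete starvation of a user. No schedule can do so if the fluctuation is below a constant times $1.74^{-n}$. For uniformly convex games with bounded curvature, we prove a determinant bound on the amplification that holds for all schedules, and we construct well-conditioned quadratic games on which it is exact. Finally, when update speeds vary by at most a factor $B$, the amplification is $O(\sqrt B)$, and networks of bounded degree show that the exponent $1/2$ cannot be lowered.

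## 1 Introduction

In price-based congestion control, each user adjusts its flow rate in response to the prices of the links on its route [2]. Alpcan and Başar [1] formulate this as a noncooperative game on an arbitrary topology. They prove that the Nash equilibrium (NE) is unique and globally stable under a gradient algorithm, and they derive a scheme for ad hoc wireless networks. Their simulations suggest that the scheme tolerates a change of capacity and, in a separate experiment, unequal feedback delays. In an ad hoc network, however, capacities fluctuate while feedback is irregular, and a user who receives no feedback may simply hold its rate. We ask how far the stability theorem of [1] extends to this combination.

Each effect has been studied on its own. Ref. [3] bounds the response of synchronous flow control to disturbances. Refs. [4, 5] treat asynchronous iterations, in which outdated information can cause divergence unless a condition such as diagonal dominance holds. No information is outdated in our model. Ref. [6] shows that small cost perturbations and an adversarial order of moves can greatly raise the social cost in finite potential games. Our potentials, by contrast, are uniformly convex, with condition numbers near the NE that do not grow with the network.

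The closest mathematical results concern successive projections. Refs. [7, 8] prove that projections onto finitely many hyperplanes or affine subspaces, applied in any order, have bounded orbits. Ref. [9] quantifies a related theorem for the relaxation method, and [10, 11, 12] give extensions to polyhedra, Hilbert spaces and perturbed iterations. These results correspond to quadratic costs. To our knowledge they give neither a sharp constant nor exponentially large orbits for well-conditioned systems.

In this paper we prove three results.

- For the nonlinear scheme of [1] on a line, the smallest fluctuation that can starve a user is $2^{-\Theta(n)}$ for suitable fixed parameters (Thm. 6.2). Each link has at most three users. With at most two users per link there is no such amplification (Prop. 3.2).
- Under uniform curvature bounds, a Hadamard determinant ratio bounds the amplification for all schedules (Thm. 3.1). The bound is exact, constant included, on a family of quadratic games (Thm. 5.1).
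- If update speeds vary by at most a factor $B$, the best possible exponent of $B$ in a robustness bound is $1/2$ (Prop. 3.2 and Thm. 6.3).

All lower bounds use adversarial schedules. Their amplitude recursion is the comparison-matrix recursion for triangular systems [13, Ch. 8], where it usually appears as a pessimistic estimate. We show that the users can realize it. The mechanism resembles the Fibonacci charge pump of circuit theory [14].

The model is given in the next section, and the upper bounds in Section 3. Section 4 constructs the amplifying schedule. Section 5 applies it to quadratic games, and Section 6 to the ad hoc scheme. Section 7 concludes.

## 2 The Model

There are $M$ users. User $i$ sends flow $x_i$ over a fixed set of links $R_i$, and $A$ is the $0/1$ link–user routing matrix. As in [1], the cost of user $i$ is

$$J_i(x)=\sum_{l\in R_i}P_l((Ax)_l)-U_i(x_i).$$

**A1.** The functions $P_l$ and $U_i$ are nondecreasing and $C^2$, with $P_l''\ge0$ and $U_i''\le-\epsilon<0$ on the feasible set. The game has an inner NE $x^*$.

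Put $z=x-x^*$. Let $Q_l(y)$ be $P_l((Ax^*)_l+y)$ minus its tangent at $y=0$. Let $W_i(z_i)$ be $-U_i(x_i^*+z_i)$ minus its tangent at $z_i=0$. The potential

$$V(z)=\sum_lQ_l((Az)_l)+\sum_iW_i(z_i)$$

has minimum $V(0)=0$ and satisfies $\partial_iV=\partial J_i/\partial x_i$. We consider the algorithm

$$\dot z_i=-\gamma_i(t)\,\bigl(\partial_iV(z)+e_i(t)\bigr),\qquad 1/B\le\gamma_i(t)\le1, \tag{2.1}$$

with measurable gains $\gamma_i$ and errors $e_i$. The algorithm of [1] is the case $B=1$, $e=0$. We allow $B=\infty$, in which case users may hold their rates.

When the price depends on the spare capacity, a change $c(t)$ in the capacity of link $l$ replaces $Q_l(y)$ by $Q_l(y-c)$. Each user of that link then receives the error $Q_l'(y-c)-Q_l'(y)$.

**A2.** The functions $Q_l$ and $W_i$ are $C^2$ on all of $\mathbb R$, with bounded second derivatives, $Q_l''\ge0$ and $W_i''\ge\epsilon$.

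A game satisfying A1 can be made to satisfy A2 by fixing compact intervals around $0$ and continuing the second derivatives as constants outside them. We call these intervals the *operating region*. A trajectory of the modified game that stays in the operating region is a trajectory of the original game. We check this in each example. Unmarked norms are Euclidean.

## 3 Upper Bounds on the Deviation from the Nash Equilibrium

Under A2 we can choose a positive definite matrix $G$ and numbers $\beta_i$ such that $\nabla^2V\succeq G$ and $\partial_i^2V\le\beta_i$ everywhere.

**Theorem 3.1.** *Assume A2 and $|e_i(t)|\le\delta_i$. For all gains in $[0,1]$ and all $t\ge0$,*

$$V(z(t))\le V(z(0))+\frac{\prod_i\beta_i}{\det G}\Bigl(\sum_i\frac{\delta_i}{\sqrt{2\beta_i}}\Bigr)^2. \tag{3.1}$$

*Proof.* For a set $S$ of users, let $V_S(z)$ be the minimum of $V$ over the coordinates in $S$, the others being fixed. This function is $C^1$ and does not depend on the coordinates in $S$. Let $G_S$ be the principal submatrix of $G$ on $S$, and put

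$$H_S=\frac{\prod_{i\in S}\beta_i}{\det G_S},\qquad \rho_S=H_S\Bigl(\sum_{i\in S}\frac{\delta_i}{\sqrt{2\beta_i}}\Bigr)^2,$$

with $H_\emptyset=1$.

For $k\notin S$, write $S'=S\cup\{k\}$ and $p=\det G_{S'}/\det G_S$. Then $p$ is the minimum of $v^TGv$ over vectors supported on $S'$ with $v_k=1$. Hence $V_S$ is $p$-strongly convex in $z_k$, and $p\le\beta_k$. It follows that $H_{S'}=H_S\beta_k/p\ge H_S\ge1$.

We show that $\Phi=\max_S(V_S+\rho_S)$ does not increase along (2.1). This proves (3.1), because $V\le\Phi\le V+\rho_{\{1,\dots,M\}}$.

At almost every time, $\dot\Phi=\sum_{k\notin S}\partial_kV_S\,\dot z_k$ for a maximizing set $S$. Suppose that the term of some $k$ is positive. Write $a=\partial_kV_S$ and $g=\partial_kV$. By symmetry we may assume $a>0$ and $\dot z_k>0$, so that $g<\delta_k$.

Let $\mathbf 1_k$ be the $k$th unit vector. For all real $\tau$,

$$V_S(z)+a\tau+\tfrac p2\tau^2\le V_S(z+\tau\mathbf 1_k)\le V(z+\tau\mathbf 1_k)\le V(z)+g\tau+\tfrac{\beta_k}2\tau^2.$$

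Therefore $(a-g)^2\le2(\beta_k-p)(V-V_S)$. Comparing $S$ with $\emptyset$ in the maximum gives $V-V_S\le\rho_S$. Thus

$$0<a<\delta_k+\sqrt{2(\beta_k-p)\rho_S}.$$

Comparing $S$ with $S'$, and using strong convexity in $z_k$, we obtain

$$\rho_{S'}\le\rho_S+V_S-V_{S'}\le\rho_S+\frac{a^2}{2p}<\frac{\beta_k}{p}\Bigl(\sqrt{\rho_S}+\frac{\delta_k}{\sqrt{2\beta_k}}\Bigr)^2\le\rho_{S'}.$$

This is a contradiction. □

The ratio in (3.1) can be exponential in $M$. The following standard estimates show what a large amplification requires.

**Proposition 3.2.** *Assume A2 and $z(0)=0$.*

*(a) If $\|e(t)\|\le\delta$ for all $t$, then $\|z(t)\|\le\delta\min\{\sqrt{t/\epsilon},\ \sqrt B/\epsilon\}$.*

*(b) If every link has at most two users and $\|e(t)\|_\infty\le\delta$ for all $t$, then $\|z(t)\|_\infty\le\delta/\epsilon$, even for $B=\infty$.*

*Proof.* (a) With $g=\nabla V$ we have $\|g\|^2\ge2\epsilon V$, and so

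$$\dot V\le\tfrac12\sum_i\gamma_i(e_i^2-g_i^2)\le\tfrac12\delta^2-\epsilon V/B.$$

Hence $\epsilon\|z\|^2\le2V\le\delta^2\min\{t,B/\epsilon\}$.

(b) Suppose $z_i=\|z\|_\infty>\delta/\epsilon$. Then $(Az)_l\ge0$ for every $l\in R_i$, so $\partial_iV\ge\epsilon z_i>\delta$ and $\dot z_i\le0$. The negative case is symmetric. □

## 4 An Update Schedule That Amplifies Errors

Consider (2.1) in $n$ variables. Let $(a_{jk})$ be a nonnegative upper triangular matrix with unit diagonal. Call $j$ a *parent* of $k$ if $j<k$ and $a_{jk}>0$, and suppose that every $k\ge2$ has a parent. Fix $\mu\in(0,1/2]$ and $\delta_0>0$. We make three assumptions, involving $C^1$ functions $w_1,\dots,w_n$ of $z$.

**T1.** $a_{jk}/2\le\partial_kw_j\le2a_{jk}$ for all $j,k$.

**T2.** $\partial_kV=w_k+\sum_{j<k}\theta_{jk}(z)\,a_{jk}w_j$, where $1-\mu/4\le\theta_{jk}\le2$.

**T3.** For each sign $\sigma$, a disturbance can be applied under which $-\sigma e_1\ge\delta_0$ and $|e_k|\le4a_{1k}\delta_0$ for all $k$. When none is applied, $e=0$.

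By T1, users below $j$ cannot change $w_j$. We can therefore set the parents of a user one after another so that they all push it in the same direction. Define the amplitudes

$$F_1=(1-\mu)\delta_0,\qquad F_k=(1-\mu)\sum_{j<k}a_{jk}F_j\quad(k\ge2).$$

Let $\Delta_k=(\mu/16)\min_jF_j/a_{jk}$, the minimum being over the parents of $k$, with $\Delta_1=\infty$. To *run* a user means to give it gain $1$ and all other users gain $1/B$.

**Procedure Set$(k,\sigma)$.** While $\sigma w_k<F_k$, repeat the following two steps.

1. Call Set$(j,-\sigma)$ for each parent $j$ of $k$, in decreasing order of $j$.
2. Run user $k$ until $\sigma w_k\ge F_k$ or $z_k$ has travelled a distance $\Delta_k$. During the run, apply the disturbance of sign $\sigma$ if $k=1$, and none otherwise.

To describe its duration and the gains it needs, put

$$T_k=\frac{12}\mu+\Bigl(1+\frac{6F_k}{\Delta_k}\Bigr)\sum_{j\text{ parent of }k}T_j,\qquad D=\frac{500}\mu\max_j\frac{\sum_ka_{jk}F_k}{F_j}. \tag{4.1}$$

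**Lemma 4.1.** *Assume T1–T3 and $B\ge DT_n$. From any state with $|w_j|\le F_j$ for all $j$, the call* Set$(n,\sigma)$ *ends within time $T_n$ with $\sigma w_n\ge F_n$, and $|w_j|\le2F_j$ holds throughout. If $B=\infty$, every call* Set$(k,\sigma)$ *from such a state ends within time $T_k$ with $w_k=\sigma F_k$, and $|w_j|\le F_j$ holds throughout.*

*Proof.* Define the *drift* of $w_j$ as the time integral of $\sum_k|\partial_kw_j\,\dot z_k|$, where the sum is over the users that are not running. We argue up to the first time at which the drift of some $w_j$ reaches $\mu F_j/8$. At the end we show that this does not happen.

Consider a run of user $k\ge2$ in Set$(k,\sigma)$, and a parent $j$. When the call for $j$ ended, we had $-\sigma w_j\ge F_j$. The later calls of step 1 run only users below $j$, so they affect $w_j$ only through drift. The current run changes $w_j$ by at most $2a_{jk}\Delta_k\le\mu F_j/8$. Thus $-\sigma w_j\ge(1-\mu/4)F_j$ during the run. By T2,

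$$\sigma\dot z_k\ge-F_k+\frac{(1-\mu/4)^2}{1-\mu}F_k\ge\frac\mu2F_k. \tag{4.2}$$

For $k=1$, (4.2) follows from $\sigma\dot z_1\ge\delta_0-F_1$.

The running user therefore moves $w_k$ toward $\sigma F_k$ and the $w_j$ of its parents toward zero. It moves no other $w_j$. Only drift can push $|w_j|$ further beyond $F_j$, so $|w_j|\le(1+\mu/8)F_j$. When $B=\infty$ there is no drift, and $|w_j|\le F_j$.

Within one call of Set$(k,\sigma)$, the runs of user $k$ consequently raise $\sigma w_k$ by at most $3F_k$ in total. By T1, $z_k$ travels at most $6F_k$ in these runs. By (4.2), they last at most $12/\mu$ in total. Every pass of the loop except the last uses distance $\Delta_k$, so there are at most $1+6F_k/\Delta_k$ passes. By induction, the call lasts at most $T_k$.

It remains to bound the drift. From $|w_j|\le2F_j$, T2 and T3 we get $|\partial_kV|\le10F_k$ and $|e_k|\le16F_k$. The drift of $w_j$ up to time $T_n$ is thus at most

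$$\frac{52\,T_n}B\sum_ka_{jk}F_k<\frac{\mu F_j}8.\qquad\square$$

## 5 Optimality of the Determinant Bound

We first apply the schedule to a family of quadratic games.

**Theorem 5.1.** *For each $M\ge2$ there is a network game with quadratic prices and utilities, whose Hessian $G$ has eigenvalues in $[1/6,12]$, with the following property. Let $z(0)=0$, $|e_1|\le\delta$ and $e_i=0$ for $i>1$. For sufficiently small $\delta$, the supremum of $V(z(t))$ over times, errors and gains in $[0,1]$ is $2^{M-3}\delta^2$. This equals the right side of (3.1).*

*Proof.* Let $q=2^{-1/2}$. Cut each gap in the list $1,\dots,M$ independently with probability $1-q$. Let $\pi_I$ be the probability that the interval $I$ is one of the resulting blocks.

For each interval $I$ with $|I|\ge2$, create a link that is used by the members of $I$ and has price $\pi_Iy^2$. Take $U_i''=-2\pi_{\{i\}}$, and choose the linear terms of the utilities so that $x^*=(1,\dots,1)$. Take large capacities, and restrict the rates to a neighborhood of $x^*$ on which the utilities increase. By Thm. 3.1, trajectories stay there when $\delta$ is small.

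Users $i$ and $j$ lie in one block with probability $q^{|i-j|}$, so $G_{ij}=2q^{|i-j|}$. The eigenvalues are at least $2(1-q)^2>1/6$, by the singleton terms. They are at most $2(1+q)/(1-q)<12$, by the row sums.

Put $a_{jk}=q^{k-j}$ for $j\le k$, and $y=az$. Comparing Hessians gives

$$V=y_1^2+\tfrac12\sum_{j\ge2}y_j^2.$$

Thus $\det G=2$ and $\beta_i=2$, and the right side of (3.1) is $2^{M-3}\delta^2$.

The functions $w_1=2y_1$ and $w_j=y_j$ for $j\ge2$ satisfy T1 and T2, with $\theta_{jk}=1$. The error $e_1=-\sigma\delta$ satisfies T3 with $\delta_0=\delta$. With $B=\infty$, call Set$(M,+)$, then Set$(M-1,+)$, and so on down to Set$(1,+)$. This reaches the state with $w_k=F_k$ for all $k$.

In the limit $\mu\to0$ we have $F_1=\delta$, $F_2=q\delta$ and $F_{k+1}=2qF_k$ for $k\ge2$. The value of $V$ reached therefore tends to

$$\frac{\delta^2}4+\frac12\sum_{k=2}^M2^{k-3}\delta^2=2^{M-3}\delta^2.\qquad\square$$

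**Remark 5.2.** For quadratic $V$, the same conclusions hold for sequential best responses with errors in the marginal prices. A best response is a limit of runs, so (3.1) applies. Conversely, each run above is a fraction of a best response. The final state is affine in each fraction and $V$ is convex, so each fraction can be rounded to $0$ or $1$ without lowering the final value of $V$.

In the coordinates $G^{1/2}z$, these steps are orthogonal projections onto hyperplanes. Thus (3.1) is a sharp quantitative form of the boundedness theorem of [7] when the distinct normal directions are linearly independent.

## 6 Lower Bounds for the Ad Hoc Wireless Scheme

### 6.1 The Cost Function

The scheme of [1, Sec. 6] has

$$U_i(x_i)=u_i\log(1+x_i),\qquad P_l(y)=\frac\kappa{C_l-y}.$$

Let $n_l$ be the number of users of link $l$. Given $\xi\in(0,1]$ and $s>0$, we choose

$$\kappa=s^3/2,\qquad C_l=n_l\xi+s,\qquad u_i=(1+\xi)|R_i|\,s/2. \tag{6.1}$$

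At the NE, every user then has rate $\xi$ and every link has spare capacity $s$. Moreover $Q_l''(y)=(1-y/s)^{-3}$.

Fix $0<\eta\le\mu/24$. As operating region, let each $Q_l$ have argument in $[-\eta s/4,\eta s/4]$, and let $|z_i|\le\xi$. If routes have at most $h$ links, the modified game satisfies

$$|Q_l''-1|\le\eta,\qquad s/18\le W_i''\le hs. \tag{6.2}$$

The next lemma supplies the functions $w_k$ by eliminating the users one at a time.

**Lemma 6.1.** *Let $b\ge1$. Let $a$ be upper triangular with unit diagonal, $1\le a_{l,l+1}\le b$, $0\le a_{l,l+2}\le b$, and no other nonzero entries. Suppose that for every $k\le n$, the conditions $v_k^2+v_{k+1}^2\le1$ and $(av)_l=0$ for $l<k$ imply $|v_l|\le b$ for $l<k$, where $v_{n+1}=0$. Let*

$$V=\sum_{l=1}^n\bigl[Q_l((az)_l)+W_l(z_l)\bigr],\qquad|Q_l''-1|\le\eta,\quad0\le W_l''\le\omega.$$

*If $\omega$ is small enough, depending only on $b$ and $\eta$, then there are functions $w_k$ satisfying T1, T2 and $V-\min V\le\sum_kw_k^2$. They vanish at the minimizer of $V$.*

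*Proof.* Let $V^k$ be the minimum of $V$ over $z_1,\dots,z_{k-1}$, and put $w_k=\partial_kV^k$. Let $\Psi_k(z_k,z_{k+1})$ be the corresponding minimum of the terms with $l<k$. The Hessian of these terms in the eliminated variables is uniformly positive definite. Hence $\Psi_k$ is convex and $C^2$, and

$$w_k=Q_k'((az)_k)+W_k'(z_k)+\partial_k\Psi_k. \tag{6.3}$$

We claim that $\nabla^2\Psi_k\preceq\eta I$. This Hessian is a Schur complement. Its quadratic form at a unit vector $(v_k,v_{k+1})$ is therefore at most

$$\sum_{l<k}\bigl[2(a\tilde v)_l^2+\omega\tilde v_l^2\bigr]$$

for any extension $\tilde v$ of that vector to the lower indices.

Take the extension $v$ of the hypothesis and an integer $N\ge1$. Let $\chi_l=1$ for $l\ge k$ and $\chi_l=\max\{0,1-(k-l)/N\}$ for $l<k$. Put $\tilde v_l=\chi_lv_l$. For $l<k$,

$$|(a\tilde v)_l|=\Bigl|\sum_ia_{li}(\chi_i-\chi_l)v_i\Bigr|\le3b^2/N,$$

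and at most $N+1$ of these terms are nonzero. The form is thus at most $36b^4/N+\omega Nb^2$. Choosing $N$ large and then $\omega\le\eta$ small proves the claim.

By (6.3), $\partial_kw_j$ now lies between $(1-3\eta)a_{jk}$ and $(1+3\eta)a_{jk}$. This gives T1.

For T2, write

$$\partial_kV=w_k+\sum_{j<k}(\partial_kV^j-\partial_kV^{j+1}).$$

Let $\hat z_j$ minimize $V^j$ in $z_j$. By the envelope theorem, the $j$th summand is $\int_{\hat z_j}^{z_j}\partial_kw_j$, integrated in the $j$th coordinate. Also $w_j=\int_{\hat z_j}^{z_j}\partial_jw_j$. The summand is therefore $\theta_{jk}a_{jk}w_j$, with $\theta_{jk}$ between $(1-3\eta)/(1+3\eta)$ and its reciprocal. Since $\eta\le\mu/24$, T2 follows.

Finally, $V^k$ is $\tfrac12$-strongly convex in $z_k$, so $V^k-V^{k+1}\le w_k^2$. Summing over $k$ gives the last inequality. □

Two consequences will be used below. First, replacing $Q_1(y)$ by $Q_1(y-\sigma\delta)$ is a capacity fluctuation of size $\delta$, and it satisfies T3 with $\delta_0=\delta/2$. Second, suppose that $\min V=V(0)=0$ and $|w_j|\le2F_j$ for all $j$. Then $V\le4\|F\|^2$, and (6.2) gives

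$$|(az)_l|\le4\|F\|,\qquad|z_i|\le12\|F\|/\sqrt s. \tag{6.4}$$

### 6.2 Starvation on a Line Network

Place links $1,\dots,n$ in series, with $n\ge3$. User $k\in\{1,\dots,n\}$ uses links $\max\{1,k-2\},\dots,k$. Two further users, $0$ and $0'$, use only link $n$. Every route has at most three links, and every link has at most three users.

For small $s$, the Hessian of $V$ has eigenvalues in $[s/18,10]$ throughout the operating region, whatever the value of $n$. We let only $C_1$ fluctuate, by at most $\delta$, and we start at the NE.

**Theorem 6.2.** *Fix $1<r<(1+\sqrt5)/2$ and $\bar r>\sqrt3$. There is $\xi\in(0,1]$ such that, for every sufficiently small $s$, the scheme (6.1) on the line has the following properties, with constants $c,K>0$ independent of $n$.*

*(a) There are gains in $\{0,1\}$ and a fluctuation with $\delta\le Kr^{-n}$ that drive $x_0$ from $\xi$ to $0$ within time $K^n$.*

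*(b) If $\delta\le c\,\bar r^{-n}$, then all rates stay in $[\xi/2,3\xi/2]$ for all gains in $[0,1]$.*

*(c) If all gains equal $1$ and $\delta\le c$, then $\|x(t)-x^*\|\le K\delta$ for all $t$.*

*Proof.* Let $1-\mu=r^2/(r+1)$. Choose $\eta\le\mu/24$ with $3(1+2\eta)/(1-\eta)\le\bar r^2$, and take $s\le\eta$.

(a) The routing matrix $a$ of users $1,\dots,n$ has $a_{l,l+1}=a_{l,l+2}=1$. Solutions of $v_l+v_{l+1}+v_{l+2}=0$ have period three. So Lemma 6.1 applies with $b=2$ when $s$ is small.

For $k\ge3$ we have $F_k=(1-\mu)(F_{k-1}+F_{k-2})$. Thus $F_k/r^k$ is a convex combination of its two preceding values. It follows that $F_k/(r^k\delta)$ lies between two positive constants depending only on $r$. Hence $\|F\|+\delta\le K_0F_n$ and, by (4.1), $T_n\le K_0^n$, for some $K_0\ge1$ depending only on $r$. Set

$$\xi=\frac\eta{320K_0},$$

and choose $\delta$ so that $F_n=16s\xi$. Then $\delta=O(r^{-n})$.

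Put $\zeta=z_0+z_{0'}$, which we shall keep in $[-F_n/8,0]$. While users $0$ and $0'$ hold their rates, the others see the potential of Lemma 6.1 with $Q_n(z_n)$ replaced by $Q_n(z_n+\zeta)$. By (6.3), only $w_n$ depends on $\zeta$, with slope in $[1/2,2]$.

We use Lemma 4.1 with $B=\infty$. After Set$(n,\sigma)$ we have $w_n=\sigma F_n$. Since $|w_n|\le F_n/4$ when $z_n=0$, T1 gives $\sigma z_n\ge3F_n/8$. For every permitted $\zeta$ we then have $\sigma(z_n+\zeta)\ge F_n/4$, and hence

$$\sigma Q_n'(z_n+\zeta)\ge F_n/8.$$

The utility terms of users $0$ and $0'$ satisfy $|W_i'|\le s\xi=F_n/16$ while $|z_i|\le\xi$. If either of these users now runs, it moves in direction $-\sigma$ at speed at least $F_n/16$.

Starting from $\zeta=0$, repeat the following cycle.

1. Call Set$(n,+)$, and then run user $0$ until $\zeta=-F_n/8$.
2. Call Set$(n,-)$, and then run user $0'$ until $\zeta=0$.

The runs of $0$ and $0'$ move $w_n$ toward zero by at most $F_n/4$. So $|w_j|\le F_j$ is preserved, and Lemma 4.1 applies to every call. Each cycle takes time at most $2T_n+4$ and transfers rate $F_n/8=2s\xi$ from user $0$ to user $0'$. We stop when $x_0=0$, which occurs within $\lceil1/(2s)\rceil$ cycles.

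It remains to check the operating region. We have $|z_0|,|z_{0'}|\le\xi$ by construction. At any state visited, the functions $w_j$ evaluated with $\zeta=0$ satisfy $|w_j|\le2F_j$, so (6.4) applies. Every argument of a $Q_l$ is therefore at most

$$4\|F\|+\delta+F_n/8\le5K_0F_n=\eta s/4$$

in absolute value. For $1\le i\le n$ we have $|z_i|\le192K_0\xi\sqrt s$, which is below $\xi$ for small $s$.

(b) Apply Thm. 3.1 to the modified game, with the full routing matrix $A$ and

$$G=(1-\eta)A^TA+\tfrac s{18}\bigl(\mathbf 1_0\mathbf 1_0^T+\mathbf 1_{0'}\mathbf 1_{0'}^T\bigr).$$

Since $a$ is triangular with unit diagonal, $\det G=(1-\eta)^n(s/18)^2$. We can take $\beta_i=3(1+2\eta)$ for every user. Only users $1,2,3$ have errors, each at most $2\delta$ in absolute value. Hence $V=O(\bar r^{2n}\delta^2)$ and $\|z\|=O(\bar r^n\delta)$. For small $c$, the trajectory stays in the operating region and $\|z\|\le\xi/2$.

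(c) Prop. 3.2(a) with $B=1$ gives $\|z\|=O(\delta)$. For small $c$, the trajectory again stays in the operating region. □

### 6.3 Gains of Bounded Ratio

The schedule above lets users pause. By Prop. 3.2(a), requiring gains in $[1/B,1]$ limits the amplification to $O(\sqrt B)$. We now show that no smaller power of $B$, or of the elapsed time, is valid. The networks below are specified by their routing matrices. Their routes become paths when consecutive links are joined by unpriced connecting links.

**Theorem 6.3.** *For every $\nu\in(0,1/2)$ there are an integer $m$ and constants $s,c>0$ with the following property. For every sufficiently large $B$ there is a network, with at most $2m+1$ links per route and $m+2$ users per link, that uses (6.1) with $\xi=1$. On this network, for every $0<\delta\le c/\sqrt B$, some gains in $[1/B,1]$ and fluctuations of size $\delta$ on $m$ links lead from the NE to*

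$$\|x(t)-x^*\|_\infty\ge c\,\delta B^{1/2-\nu}\quad\text{at some time }t\le B.$$

*Proof.* Let $m\ge2$ and $n=2J+1$. Index both users and links by pairs $(k,i)$, where $1\le k\le n$ and $1\le i\le m$. User $(k,i)$ uses link $(k,i)$. If $k$ is even, it also uses link $(k-1,i)$. If $k\ge3$ is odd, it also uses all $2m$ links of groups $k-2$ and $k-1$.

Give the users of each group equal gains, and apply the same fluctuation to all links of group $1$. By symmetry, the users of group $k$ have a common deviation $z_k$. These deviations obey (2.1) for the potential of Lemma 6.1, with

$$(a_{l,l+1},a_{l,l+2})=\begin{cases}(1,m),&l\text{ odd},\\(m,0),&l\text{ even}.\end{cases}$$

For even $l$, the equations $(av)_l=(av)_{l-1}=0$ give $v_{l-1}=0$, and the lower equations then make all lower entries vanish. Each extension in Lemma 6.1 thus has at most two new nonzero entries, and we can take $b=m(m+1)$. Fix $\mu=1/2$ and $\eta=1/48$, and take $s$ small enough for that lemma.

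The amplitudes satisfy

$$F_1=\delta/4,\qquad F_{2j}=\tfrac12F_{2j-1},\qquad F_{2j+1}=\tfrac{3m}4F_{2j-1}.$$

The factor $1+6F_k/\Delta_k$ in (4.1) equals $97$ for even $k$, and $1+288m^2$ for odd $k\ge3$. With $\Lambda=3\cdot10^4m^2$, this gives

$$T_n\le24\Lambda^J,\qquad F_n=(3m/4)^J\delta/4.$$

The constant $D$ is at most some $D_m\ge1$ depending only on $m$.

Choose $m$ so large that $3m/4\ge\Lambda^{1/2-\nu}$. Given $B$, take the largest $J$ with $24D_m\Lambda^J\le B$. By Lemma 4.1, Set$(n,+)$ reaches $w_n\ge F_n$ within time $B$. The function $w_n$ depends only on $z_n$, vanishes at $0$, and has slope at most $2$. Thus $z_n\ge F_n/2\ge c\,\delta B^{1/2-\nu}$.

Finally, $\|F\|=O(F_n)=O(\delta\sqrt B)$. By (6.4), the trajectory stays in the operating region when $\delta\le c/\sqrt B$ and $c$ is small. □

In these networks $\|e\|=O(\delta)$ and $\epsilon=s/18$, uniformly in $B$. Both exponents in Prop. 3.2(a) are therefore optimal.

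## 7 Conclusion

The stability theorem of [1] extends to small disturbances, and to varying update speeds, with bounds on the deviation from the NE that do not depend on the size of the network. No such bound covers both perturbations when users may pause, even on a line with three users per link. A lower limit $1/B$ on the gains restores a uniform bound, at a cost of $\sqrt B$ whose exponent cannot be reduced.

Two questions remain open. For the line network, we have not determined the exact exponential rate, which our bounds place between $(1+\sqrt5)/2$ and $\sqrt3$. Our schedules are also adversarial, and we do not know how much amplification can arise when feedback losses are caused by the congestion itself.

## References

[1] T. Alpcan and T. Başar, "A game-theoretic framework for congestion control in general topology networks," in *Proc. 41st IEEE Conference on Decision and Control*, 2002.

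[2] F. Kelly, A. Maulloo, and D. Tan, "Rate control in communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, pp. 237–252, 1998.

[3] X. Fan, M. Arcak, and J. T. Wen, "Robustness of network flow control against disturbances and time-delay," *Systems & Control Letters*, vol. 53, pp. 13–29, 2004.

[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] M.-F. Balcan, A. Blum, and Y. Mansour, "The price of uncertainty," in *Proc. ACM Conference on Electronic Commerce*, 2009.

[7] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *Journal of Mathematical Analysis and Applications*, vol. 103, pp. 134–138, 1984.

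[8] R. Meshulam, "On products of projections," *Discrete Mathematics*, vol. 154, pp. 307–310, 1996.

[9] E. Amaldi and R. Hauser, "Boundedness theorems for the relaxation method," *Mathematics of Operations Research*, vol. 30, pp. 939–955, 2005.

[10] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553.

[11] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544.

[12] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging," arXiv:2607.25797.

[13] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[14] M. S. Makowski and D. Maksimović, "Performance limits of switched-capacitor DC-DC converters," in *Proc. IEEE Power Electronics Specialists Conference*, 1995.
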